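\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{cond}[defi]{Condition}
\theoremstyle{plain}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{lem}[defi]{Lemma}
\newcommand{\simp}{\mathcal{S}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title{A Direct Proof of the Limit Theorem for the Madogram Estimator
of the Pickands Dependence Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multivariate madogram provides an estimator of the Pickands dependence
function which is uniformly strongly consistent and satisfies a functional
central limit theorem, whether the margins are known or estimated.
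The existing proof rests on the weak convergence of the empirical copula process.
Here the same theorem is proved, under the same assumptions, without that process
and without empirical quantiles.
The estimator is built from an average of maxima, and a maximum attained at a
single coordinate is locally just a power of that coordinate. The effect of the
ranks is therefore found by differentiating a power function and averaging.
A counting inequality takes care of both consistency and the boundary of the simplex.
\end{abstract}

\section{Introduction and background}\label{sec:intro}

The dependence between maxima, such as those of rainfall at several stations,
is commonly described by an extreme-value copula. In dimension $d\ge2$, such a
copula $C$ is determined by its Pickands dependence function $A$, which maps the
simplex $\simp=\{w\in[0,1]^d: w_1+\dots+w_d=1\}$ into $[1/d,1]$, through
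\begin{equation}\label{eq:ev}
  C(x^{w_1},\dots,x^{w_d})=x^{A(w)},\qquad x\in(0,1),\ w\in\simp .
\end{equation}
Building on the bivariate work of Naveau et al.\ (2009), Marcon, Padoan, Naveau,
Muliere and Segers (2017) estimate $A$ by means of a multivariate madogram.
Their main theorem (Theorem~2.4 there) gives the uniform strong consistency and
the weak limit of this estimator. It is the subject of the present paper; their
subsequent projection onto Bernstein polynomials is not considered.

The difficult part of the theorem is the weak limit when the margins are
estimated. Marcon et al.\ (2017) write the madogram as an integral of the
empirical copula and then quote the weak convergence of the empirical copula
process. Under the required smoothness condition, that result is due to Segers
(2012, Proposition~3.1). A second proof was given by B\"ucher and Volgushev
(2013, Theorem~2.4), extending Fermanian et al.\ (2004). Boulin et al.\ (2022)
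follow the same route for incomplete data. All the proofs known to us thus invert
the empirical margins and expand the copula at the resulting random point.

An older approach to rank statistics is to expand the score function instead:
see Chernoff and Savage (1958), Ruymgaart et al.\ (1972) and Ruymgaart (1974).
Versions that are uniform over a class of scores were obtained by van der Vaart
and Wellner (2007, Corollary~5.4) and Radulovi\'c et al.\ (2017, Theorem~6 of the
arXiv version), and these are the closest in method to the present work.
They require uniformly bounded and equicontinuous gradients. The madogram scores
$u\mapsto\max_i u_i^{1/w_i}$ fail on both counts: they have kinks, and their slopes
explode as $w_i\to0$.

Our contribution is to remove both obstacles by short arguments, which yields a
proof of the whole theorem from textbook facts. The kinks are harmless because the
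smoothness condition gives them probability zero. The exploding slopes are
harmless because a coordinate with vanishing weight need not be ranked at all.

We use the following notation. For $x\in(0,1)$ and $w\in\simp$, put
$x^w=(x^{w_1},\dots,x^{w_d})$. For a function $h$ on $[0,1]^d$, put
$h_i(t)=h(1,\dots,1,t,1,\dots,1)$, with $t$ in position $i$. Inequalities between
vectors are componentwise. The space $\ell^\infty(\mathcal X)$ of bounded functions
on $\mathcal X$ carries the supremum norm $\|\cdot\|_\infty$, and $\leadsto$ stands for
weak convergence as in van der Vaart (1998, Ch.~18).

Section~\ref{sec:mado} states the theorem. Section~\ref{sec:ranks} isolates the
deterministic statement behind it and compares the argument with earlier ones.
The complete proofs are in Appendix~\ref{sec:proofs}.

\section{Madogram estimator}\label{sec:mado}

Let $X_1,X_2,\dots$ be independent copies of a random vector with continuous margins
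$F_1,\dots,F_d$ and copula $C$ as in \eqref{eq:ev}. Let $F_{n,i}$ be the empirical
distribution function of $X_{1,i},\dots,X_{n,i}$, and let $U_m$ and $\widehat U_m$ be the
vectors with coordinates
\[
  U_{m,i}=F_i(X_{m,i}),\qquad \widehat U_{m,i}=F_{n,i}(X_{m,i}).
\]
The letter $U$ denotes a generic random vector with distribution function $C$.

\begin{defi}
For $w\in\simp$ and $u\in[0,1]^d$, let
\[
  g_w(u)=\max_{1\le i\le d}u_i^{1/w_i},\qquad
  \nu_w(u)=g_w(u)-\frac1d\sum_{i=1}^d u_i^{1/w_i},
\]
where $t^{1/0}=0$ for $t\in[0,1]$.\footnote{Taking $1^{1/0}=1$ instead changes
$\widehat\nu_n$ by at most $d/n$ and affects none of the limits.}
The madogram and its two sample versions are
\[
  \nu(w)=\E\,\nu_w(U),\qquad
  \nu_n(w)=\frac1n\sum_{m=1}^n\nu_w(U_m),\qquad
  \widehat\nu_n(w)=\frac1n\sum_{m=1}^n\nu_w(\widehat U_m).
\]
\end{defi}

With $c(w)=d^{-1}\sum_i w_i/(1+w_i)$, the estimators of $A$ for known and for unknown
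margins are
\[
  A_n=\frac{\nu_n+c}{1-\nu_n-c},\qquad
  \widehat A_n=\frac{\widehat\nu_n+c}{1-\widehat\nu_n-c}.
\]
The denominators are positive, since $\nu_w\le1-1/d$ and $c<1/d$.
The weak limit of $\widehat A_n$ involves the smoothness condition of Segers (2012).

\begin{cond}\label{cond:smooth}
Each partial derivative $\dot C_i=\partial C/\partial u_i$ is defined and continuous on
$\{u\in[0,1]^d:0<u_i<1\}$.
\end{cond}

We set $\dot C_i(u)=0$ if $u_i\in\{0,1\}$. As $C$ has uniform margins,
$0\le\dot C_i\le1$. Write $\D$ for the centred Gaussian process on $[0,1]^d$ with continuous
paths and covariance $C(u\wedge v)-C(u)C(v)$ and, under Condition~\ref{cond:smooth}, put
\[
  \widehat\D(u)=\D(u)-\sum_{i=1}^d\dot C_i(u)\,\D_i(u_i).
\]

\begin{theo}[Marcon et al., 2017]\label{theo:main}
The following statements hold as $n\to\infty$.
\begin{itemize}
\item[a)] Almost surely $\|A_n-A\|_\infty\to0$, and in $\ell^\infty(\simp)$,
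\[
  \sqrt n(A_n-A)\leadsto
  \left((1+A(w))^2\,\frac1d\sum_{i=1}^d\int_0^1
  \bigl(\D_i(x^{w_i})-\D(x^w)\bigr)\diff x\right)_{w\in\simp}.
\]
\item[b)] Almost surely $\|\widehat A_n-A\|_\infty\to0$. Under
Condition~\ref{cond:smooth}, we also have, in $\ell^\infty(\simp)$,
\[
  \sqrt n(\widehat A_n-A)\leadsto
  \left(-(1+A(w))^2\int_0^1\widehat\D(x^w)\diff x\right)_{w\in\simp}.
\]
\end{itemize}
\end{theo}

\section{Effect of the ranks}\label{sec:ranks}

\subsection{Linearisation of the maximum}

Let $C_n(u)=n^{-1}\sum_m\ind(U_m\le u)$ be the ordinary empirical distribution function
of $U_1,\dots,U_n$, and let $\D_n=\sqrt n(C_n-C)$. Call the sample $U_1,\dots,U_n$
\emph{regular} if it lies in $(0,1)^d$ and no value is repeated within a coordinate.
Almost surely this is the case for all $n$, and we discard the exceptional event.
The $X_{m,i}$ and the $U_{m,i}$ then have the same ranks, so that
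\begin{equation}\label{eq:rank}
  \widehat U_{m,i}=C_{n,i}(U_{m,i})=U_{m,i}+n^{-1/2}\,\D_{n,i}(U_{m,i}).
\end{equation}
Ranking is thus an explicit small perturbation of the sample. Its effect on the average
of the maxima is measured by
\[
  R_n(w)=\frac1{\sqrt n}\sum_{m=1}^n\bigl(g_w(\widehat U_m)-g_w(U_m)\bigr).
\]

\begin{prop}\label{prop:rank}
Assume Condition~\ref{cond:smooth}. For each $n$ in an infinite set of integers, fix a
non-random regular sample of size $n$, with $\widehat U_m$ given by \eqref{eq:rank}.
If $\D_n$ converges uniformly to a continuous function $h$, then $R_n$ converges
uniformly on $\simp$ to
\[
  Lh(w)=\sum_{i=1}^d\int_0^1\dot C_i(x^w)\,h_i(x^{w_i})\diff x .
\]
\end{prop}

The factor $\dot C_i(x^w)$ enters as a probability: the chance that coordinate $i$ attains
the maximum in $g_w(U)$, given that its own term equals $x$. For the mere existence of a limit
at a fixed $w$, it is enough that the maximiser be almost surely unique. This gives a
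by-product, which is not needed for the theorem.

\begin{cor}\label{cor:L2}
For every extreme-value copula, smooth or not, $\sqrt n(\widehat A_n-A)$ converges weakly
in $L^2(\simp)$ to a centred Gaussian element.
\end{cor}

Here $\simp$ carries $(d-1)$-dimensional Lebesgue measure. This is the mode of convergence used in
the projection step of Marcon et al.\ (2017). Related $L^p$ results for the empirical copula
process were obtained by B\"ucher et al.\ (2014) through epi- and hypographs.

\subsection{Comparison with earlier proofs}

Besides Slutsky's lemma, we quote only the following standard results.
\begin{itemize}
\item[(T1)] \emph{The Glivenko--Cantelli and Donsker theorems}
(van der Vaart and Wellner, 1996, Section~2.1). Almost surely $\|C_n-C\|_\infty\to0$,
and $\D_n\leadsto\D$ in $\ell^\infty([0,1]^d)$.
\item[(T2)] \emph{The continuous mapping theorem}
(van der Vaart, 1998, Theorem~18.11). Let $E_0,E_1,\dots$ be subsets of a metric space,
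and let $f_n$ map $E_n$ into a second metric space, with $f_0$ continuous. Suppose that,
along any subsequence, $y_n\in E_n$ and $y_n\to y\in E_0$ imply $f_n(y_n)\to f_0(y)$.
If $Y_n\leadsto Y_0$, where each $Y_n$ takes values in $E_n$ and $Y_0$ is Borel measurable,
then $f_n(Y_n)\leadsto f_0(Y_0)$.
\end{itemize}
Neither concerns ranks, and the earlier proofs rest on the same foundations.

On top of them, Segers (2012) represents the empirical copula through empirical quantiles,
removes the random argument of $\D_n$ by asymptotic equicontinuity, and invokes the
Bahadur--Kiefer relation between the quantile and empirical processes. He then controls a
mean-value expansion of $C$ uniformly on the cube, treating boundary strips separately.
B\"ucher and Volgushev (2013) prove instead the Hadamard differentiability of inversion
and of composition, with a case analysis on the faces of the cube. Marcon et al.\ (2017)
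further use the strong consistency of the empirical copula and the functional delta method.
None of these steps occurs below, where the only function expanded is $t\mapsto t^{1/a}$.
In return, the argument gives no information on the empirical copula process itself.

Several ingredients are borrowed, although all are proved here. Formula \eqref{eq:layer},
and with it the treatment of known margins, is that of Marcon et al.\ (2017).
Reducing a limit theorem to a statement on deterministic sequences is the principle of the
delta-method proofs cited above. Lemma~\ref{lem:count} is an instance of the formula for the
$L^1$-Wasserstein distance on the line (Vallender, 1974), and the identity in
Lemma~\ref{lem:argmax} is familiar from competing risks (Tsiatis, 1975).

\appendix

\section{Proofs}\label{sec:proofs}

We repeatedly use the inequality $|\max_i y_i-\max_i z_i|\le\sum_i|y_i-z_i|$ and the
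equivalence
\begin{equation}\label{eq:equiv}
  t^{1/a}\le x\iff t\le x^a,\qquad t,a\in[0,1],\ x\in(0,1).
\end{equation}

\begin{lem}\label{lem:count}
For every regular sample, every $i$ and every $a\in[0,1]$,
\[
  \frac1{\sqrt n}\sum_{m=1}^n\bigl|\widehat U_{m,i}^{1/a}-U_{m,i}^{1/a}\bigr|
  \le\int_0^1|\D_{n,i}(x^a)|\diff x+\frac1{\sqrt n}.
\]
In particular, $\|R_n\|_\infty\le d\,(\|\D_n\|_\infty+n^{-1/2})$.
\end{lem}

\begin{proof}
The conditions $U_{m,i}\le t$ and $\widehat U_{m,i}\le t$ select, respectively, the
$nC_{n,i}(t)$ and the $\lfloor nt\rfloor$ smallest observations in coordinate $i$.
One selection contains the other, so
\[
  \sum_{m=1}^n\bigl|\ind(\widehat U_{m,i}\le t)-\ind(U_{m,i}\le t)\bigr|
  =\bigl|nC_{n,i}(t)-\lfloor nt\rfloor\bigr|\le\sqrt n\,|\D_{n,i}(t)|+1 .
\]
Put $t=x^a$ and integrate over $x$, using \eqref{eq:equiv} and
$\int_0^1|\ind(y\le x)-\ind(z\le x)|\diff x=|y-z|$ for $y,z\in[0,1]$.
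\end{proof}

\begin{lem}\label{lem:argmax}
Assume Condition~\ref{cond:smooth}, fix $w\in\simp$ and write $U=(V_1,\dots,V_d)$.
Almost surely, the maximum in $g_w(U)$ is attained at a single index $I$. If $w_i>0$, then
\[
  \mathbb P(I=i\mid V_i=x^{w_i})=\dot C_i(x^w)\qquad\text{for almost every }x\in(0,1).
\]
\end{lem}

\begin{proof}
Fix $u_i\in(0,1)$. As a function of the other coordinates, $\dot C_i(u)$ is the limit, as
$\varepsilon\downarrow0$, of the distribution function of $(V_j)_{j\ne i}$ given
$u_i<V_i\le u_i+\varepsilon$. Being continuous, it is itself a distribution function.
Its integral in $u_i$ is $C$, so it is the conditional distribution function given $V_i=u_i$.

Let $w_i>0$ and condition on $V_i=x^{w_i}$. By \eqref{eq:equiv}, the index $i$ is a maximiser
exactly when $V_j\le x^{w_j}$ for all $j\ne i$, which has probability $\dot C_i(x^w)$.
A tie with $j$ requires $V_j=x^{w_j}$, which has probability zero because the conditional
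distribution function is continuous. Finally, $g_w(U)>0$ almost surely, and then no index of
weight zero is a maximiser.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Note that $h_i(1)=\lim\D_{n,i}(1)=0$. Together with Condition~\ref{cond:smooth} and
$0\le\dot C_i\le1$, this makes the integrands in $Lh$ bounded and continuous in $w$.
Hence $Lh$ is continuous. As $\simp$ is compact, it suffices to show that
$R_n(w_n)\to Lh(w)$ whenever $w_n\to w$ along a subsequence.

\emph{Coordinates with vanishing weight.}
Let $J=\{i:w_i>0\}$. Let $\tau_n(u)$ be the vector obtained from $u$ on replacing $u_i$ by
$C_{n,i}(u_i)$ for $i\in J$ only, and put
\[
  q_n(u)=\sqrt n\,\bigl(g_{w_n}(\tau_n(u))-g_{w_n}(u)\bigr),\qquad u\in[0,1]^d .
\]
The vectors $\widehat U_m$ and $\tau_n(U_m)$ agree on $J$. By Lemma~\ref{lem:count} and
bounded convergence,
\[
  \Bigl|R_n(w_n)-\int q_n\diff C_n\Bigr|
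  \le\sum_{i\notin J}\Bigl(\int_0^1|\D_{n,i}(x^{w_{n,i}})|\diff x+\frac1{\sqrt n}\Bigr)
  \to\sum_{i\notin J}|h_i(1)|=0 .
\]

\emph{Differentiation.}
Let $E_0$ be the set of $u\in(0,1)^d$ for which the maximum in $g_w(u)$ is attained at a single
index. Take $u\in E_0$, with maximiser $i$, necessarily in $J$, and let $u_n\to u$.
Then $\tau_n(u_n)\to u$ too. Since $(t,a)\mapsto t^{1/a}$ is continuous on
$(0,1)\times[0,1]$, both maxima in $q_n(u_n)$ are attained at $i$ for large $n$.
By the mean value theorem,
\[
  q_n(u_n)=\sqrt n\Bigl[\bigl(u_{n,i}+n^{-1/2}\D_{n,i}(u_{n,i})\bigr)^{1/w_{n,i}}
  -u_{n,i}^{1/w_{n,i}}\Bigr]
  \to\frac1{w_i}\,u_i^{1/w_i-1}h_i(u_i)=:q(u).
\]
The function $q$ is continuous on $E_0$, where the maximiser is locally constant.

\emph{Averaging.}
Let $Y_n$ have distribution function $C_n$. Then $Y_n\leadsto U$ because $C_n\to C$, and
$U\in E_0$ almost surely by Lemma~\ref{lem:argmax}. Thus $q_n(Y_n)\leadsto q(U)$ by (T2).
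For $0<a\le1$, the map $t\mapsto t^{1/a}$ has Lipschitz constant $1/a$ on $[0,1]$, so
$|q_n|\le\|\D_n\|_\infty\sum_{i\in J}1/w_{n,i}$, which stays bounded for large $n$.
The expectations therefore converge:
\begin{equation}\label{eq:limit}
  \lim R_n(w_n)=\lim\int q_n\diff C_n=\E\,q(U).
\end{equation}
Finally, the substitution $t=x^{w_i}$ and Lemma~\ref{lem:argmax} give
\[
  \E\,q(U)=\sum_{i\in J}\int_0^1\frac1{w_i}\,t^{1/w_i-1}h_i(t)\,
  \mathbb P(I=i\mid V_i=t)\diff t=Lh(w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The mean of a variable in $[0,1]$ is one minus the integral of its distribution function.
By \eqref{eq:equiv}, for $H=C$ or $H=C_n$,
\begin{equation}\label{eq:layer}
  \int g_w\diff H=1-\int_0^1H(x^w)\diff x,\qquad
  \int u_i^{1/w_i}\diff H(u)=1-\int_0^1H_i(x^{w_i})\diff x .
\end{equation}
For $H=C$, these equal $A(w)/(1+A(w))$, by \eqref{eq:ev}, and $w_i/(1+w_i)$.
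Hence $\nu(w)+c(w)=\int g_w\diff C=A(w)/(1+A(w))$. Subtracting the case $H=C$ from the
case $H=C_n$ gives
\begin{equation}\label{eq:known}
  \sqrt n\bigl(\nu_n(w)-\nu(w)\bigr)
  =\frac1d\sum_{i=1}^d\int_0^1\bigl(\D_{n,i}(x^{w_i})-\D_n(x^w)\bigr)\diff x .
\end{equation}
Next, $n^{-1}\sum_m\widehat U_{m,i}^{1/w_i}=n^{-1}\sum_{k=1}^n(k/n)^{1/w_i}$ is a Riemann sum of a
monotone function with values in $[0,1]$, so it is within $1/n$ of $w_i/(1+w_i)$.
Thus $\widehat\nu_n(w)+c(w)$ is within $1/n$ of $\int g_w\diff C_n+n^{-1/2}R_n(w)$, that is,
\begin{equation}\label{eq:unknown}
  \sqrt n\bigl(\widehat\nu_n(w)-\nu(w)\bigr)
  =R_n(w)-\int_0^1\D_n(x^w)\diff x+r_n(w),\qquad\|r_n\|_\infty\le n^{-1/2}.
\end{equation}

\emph{Consistency.} By \eqref{eq:known}, \eqref{eq:unknown} and Lemma~\ref{lem:count},
\[
  \|\nu_n-\nu\|_\infty\le2\|C_n-C\|_\infty,\qquad
  \|\widehat\nu_n-\nu\|_\infty\le(d+1)\bigl(\|C_n-C\|_\infty+1/n\bigr).
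\]
Both bounds tend to zero almost surely by (T1). Since $1-\nu-c=1/(1+A)\ge1/2$, so do
$\|A_n-A\|_\infty$ and $\|\widehat A_n-A\|_\infty$.

\emph{Weak convergence.} From $1+A_n=1/(1-\nu_n-c)$ we get
\[
  A_n-A=(1+A)(1+A_n)(\nu_n-\nu),
\]
and likewise for $\widehat A_n$. By consistency and Slutsky's lemma, it is enough to find the
weak limits of \eqref{eq:known} and \eqref{eq:unknown} and to multiply them by $(1+A)^2$.
The right-hand side of \eqref{eq:known} is a bounded linear function of $\D_n$, so (T1) and
(T2) give a).

For b), let $E_n$ be the set of functions $\D_n$ arising from regular samples of size $n$, and
let $E_0$ be the set of continuous functions on $[0,1]^d$. Since $\D_n$ determines the sample up
to its order, \eqref{eq:unknown} is of the form $f_n(\D_n)$ with $f_n:E_n\to\ell^\infty(\simp)$.
Proposition~\ref{prop:rank} shows that the hypothesis of (T2) holds with the bounded linear map
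\[
  f_0(h)(w)=Lh(w)-\int_0^1h(x^w)\diff x .
\]
Hence $\sqrt n(\widehat\nu_n-\nu)\leadsto f_0(\D)$, and
$f_0(\D)(w)=-\int_0^1\widehat\D(x^w)\diff x$ by the definition of $\widehat\D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:L2}]
For $u\in(0,1)^d$, a tie for the maximum in $g_w(u)$ forces $w_j\log u_i=w_i\log u_j$ for some
$i\ne j$, which confines $w$ to a null subset of $\simp$. By Fubini's theorem, for almost every
$w$ the maximiser in $g_w(U)$ is almost surely unique. The derivation of \eqref{eq:limit} used
Condition~\ref{cond:smooth} only for this uniqueness. So if $\D_n\to h$ as in
Proposition~\ref{prop:rank}, then $R_n(w)\to L'h(w):=\E\,q(U)$ for almost every $w$.
By Lemma~\ref{lem:count} and bounded convergence, $R_n\to L'h$ in $L^2(\simp)$.
The map $L'$ is linear, and $|L'h|\le d\|h\|_\infty$ because
$\int_0^1a^{-1}t^{1/a-1}\diff t=1$. The proof of b) now applies with $L'$ and $L^2(\simp)$ in
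place of $L$ and $\ell^\infty(\simp)$. The limit is the image of $\D$ under a bounded linear map,
and is therefore centred Gaussian.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Boulin, A., E. Di Bernardino, T. Lalo\"e, and G. Toulemonde (2022).
Non-parametric estimator of a multivariate madogram for missing-data and extreme value
framework. \emph{J. Multivariate Anal.} 192, 105059. arXiv:2112.13575.

B\"ucher, A., J. Segers, and S. Volgushev (2014).
When uniform weak convergence fails: empirical processes for dependence functions and
residuals via epi- and hypographs. \emph{Ann. Statist.} 42, 1598--1634.

B\"ucher, A. and S. Volgushev (2013).
Empirical and sequential empirical copula processes under serial dependence.
\emph{J. Multivariate Anal.} 119, 61--70. arXiv:1111.2778.

Chernoff, H. and I. R. Savage (1958).
Asymptotic normality and efficiency of certain nonparametric test statistics.
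\emph{Ann. Math. Statist.} 29, 972--994.

Fermanian, J.-D., D. Radulovi\'c, and M. Wegkamp (2004).
Weak convergence of empirical copula processes. \emph{Bernoulli} 10, 847--860.

Marcon, G., S. A. Padoan, P. Naveau, P. Muliere, and J. Segers (2017).
Multivariate nonparametric estimation of the Pickands dependence function using Bernstein
polynomials. \emph{J. Statist. Plann. Inference} 183, 1--17. arXiv:1405.5228.

Naveau, P., A. Guillou, D. Cooley, and J. Diebolt (2009).
Modelling pairwise dependence of maxima in space. \emph{Biometrika} 96, 1--17.

Radulovi\'c, D., M. Wegkamp, and Y. Zhao (2017).
Weak convergence of empirical copula processes indexed by functions.
\emph{Bernoulli} 23, 3346--3384. arXiv:1410.4150.

Ruymgaart, F. H. (1974).
Asymptotic normality of nonparametric tests for independence.
\emph{Ann. Statist.} 2, 892--910.

Ruymgaart, F. H., G. R. Shorack, and W. R. van Zwet (1972).
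Asymptotic normality of nonparametric tests for independence.
\emph{Ann. Math. Statist.} 43, 1122--1135.

Segers, J. (2012).
Asymptotics of empirical copula processes under non-restrictive smoothness assumptions.
\emph{Bernoulli} 18, 764--782.

Tsiatis, A. (1975).
A nonidentifiability aspect of the problem of competing risks.
\emph{Proc. Natl. Acad. Sci. USA} 72, 20--22.

Vallender, S. S. (1974).
Calculation of the Wasserstein distance between probability distributions on the line.
\emph{Theory Probab. Appl.} 18, 784--786.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996).
\emph{Weak Convergence and Empirical Processes}. Springer.

van der Vaart, A. W. and J. A. Wellner (2007).
Empirical processes indexed by estimated functions.
\emph{IMS Lecture Notes Monogr. Ser.} 55, 234--252.

\endgroup
\end{document}
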